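# Fourth-Root Regret for Contextual Combinatorial Cascading Bandits with Arbitrary Constraints and Position Discounts

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual combinatorial cascading bandits with $L$ items, lists of length at most $K$, and adaptively chosen features in $\mathbb R^d$. For every feasible family, every non-increasing sequence of position discounts and every horizon $T$, we obtain regret $\tilde O(\min\{L,d\}^{1/4}\sqrt{dT})$, where $\tilde O$ hides powers of $\log(dLT)$. For polynomially many items, this lowers the dimension dependence of the known $\tilde O(d\sqrt T)$ bounds to at most $d^{3/4}$.

We also determine the minimax regret of individual feasible families, up to logarithms, in two cases: any family with equal discounts, and any matroid with any discounts. The rate is governed by fractional covering numbers. This characterization assumes that $d$ exceeds a constant, $T\ge d^3K^4$, and the covering number is at least two. The algorithms do not run in polynomial time.

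## 1. Introduction

In a cascading bandit, a user reads a recommended list until she clicks, and the agent learns only about the items she has read. The manuscript *Contextual Combinatorial Cascading Bandits* (see Li et al., 2016, for the published version) adds linear features, position discounts and an arbitrary family $\mathcal S$ of feasible lists. Its main theorem bounds the regret by
$$O\Big(\frac d{f^*}\sqrt{KT}\,\log(C_\gamma T)\Big),$$
where $f^*\le1$ depends on the instance and $C_\gamma\le K$. Later work removed the instance-dependent factor and, without discounts, the factor $\sqrt K$. The linear dependence on $d$ remained.

We prove three results.

- **All families and discounts (Theorem 3.2).** Regret $\tilde O(\min\{L,d\}^{1/4}\sqrt{dT})$ is achievable at every horizon. There is no dependence on $K$ or $f^*$ and no additive term.
- **A bound adapted to the family (Theorem 3.7).** Let $\rho_n$ be the fractional number of feasible length-$n$ prefixes needed to cover the items, and put $\Psi=\max_n(\gamma_1-\gamma_{n+1})\min\{\rho_n,d\}^{1/4}$. If the discounts are equal or $\mathcal S$ is a matroid, regret $\tilde O(\Psi\sqrt{dT}+\gamma_1d^2K^2)$ is achievable.
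- **A lower bound for each such family (Theorem 3.8).** In the same two cases, the regret is $\tilde\Omega(\Psi\sqrt{dT})$, provided $\rho_K\ge2$, $d$ exceeds a constant and $T\ge d^2$. For such $d$ and $T$, the first bound is therefore worst-case optimal up to logarithms, for every discount sequence and all $L\ge2K$.

The gain is statistical, since our algorithm maintains a very large finite mixture. The lower bound uses adaptive features and does not apply to features fixed in advance.

## 2. Related Works

Kveton et al. (2015a,b) studied cascading bandits and their combinatorial version. With linear features, Vial et al. (2022) obtained $\tilde O(\sqrt{d(d+K)T})$ for unconstrained, undiscounted lists at long horizons. Liu et al. (2023) obtained $\tilde O(d\sqrt T)$ under a smoothness condition that covers undiscounted combinatorial cascades. Theirs is the best bound we know for this problem with adaptive features. Both papers use variance-weighted regression, as we do.

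The closest work is Jin (2026), who established the rate $\tilde\Theta(\min\{L,d\}^{1/4}\sqrt{dT})$, for $T\ge d^2$, when a single action with a linear reward is chosen from an adaptive menu. We borrow two ideas from that paper: *repairing* an estimate whenever it mispredicts an item, and the planted Gaussian menu behind Lemma 3.9. Jin's algorithms select among repair sequences with importance-weighted reward estimates. These do not carry over directly, because a cascade has exponentially many actions, a nonlinear reward and unknown observation probabilities. We instead let candidate parameters bet against each other and move toward each other.

The optimistic term in our weights and the use of decoupling follow Zhang (2022). Lemma 3.6 is a truncated form of the trace argument of Russo and Van Roy (2016). The linear weight update is that of Cesa-Bianchi et al. (2007). Our stakes are based on triangular discrimination, which Foster and Krishnamurthy (2021) used in contextual bandits.

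## 3. Contextual Combinatorial Cascading Bandits

### 3.1. Setting

Let $E=\{1,\dots,L\}$, and let $\mathcal S$ be a family of lists of at most $K\le L$ distinct items. The discounts are $1\ge\gamma_1\ge\dots\ge\gamma_K\ge\gamma_{K+1}=0$.

Round $t$ begins with features $x_{t,a}\in\mathbb R^d$, $\|x_{t,a}\|_2\le1$, which may depend on the whole past. Item $a$ has attraction $w_t(a)=\theta_*^\top x_{t,a}\in[0,1]$, where $\theta_*$ is unknown and $\|\theta_*\|_2\le1$. The agent plays a list $A_t$, and conditionally independent variables $y_{t,a}\sim\mathrm{Bernoulli}(w_t(a))$ are drawn. The agent sees them along the list up to and including the first click, or to the end if there is none. Let $O_t$ be the number seen.

A click at position $k$ pays $\gamma_k$, so $A=(a_1,\dots,a_{|A|})$ has mean reward
$$f(A,w)=\sum_k\gamma_k\,w(a_k)\prod_{i<k}(1-w(a_i)).$$
With $f_t^*$ the best feasible value in round $t$, put
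$$\mathrm{Reg}(T)=\sum_{t\le T}\big(f_t^*-f(A_t,w_t)\big),\qquad R(T)=\mathbb E\,\mathrm{Reg}(T).$$

For $u\in\mathbb R^E$ and a set or list $B$, write $u(B)=\sum_{a\in B}u_a$. We drop the index $t$ within a round. The symbol $\mathbb E_t$ conditions on everything before $A_t$ is drawn, $C$ denotes absolute constants, and
$$\ell=8+\log(dLT/\delta),\qquad\delta\in(0,1].$$

For use in Section 3.3 we allow side information. Each round may reveal its own nonempty feasible family $\mathcal S_t$ and a vector $b_t$ with $w_t\le b_t\le1$. The agent knows a number $D\in[1,d]$ such that
$$D=d\qquad\text{or}\qquad b_t(E)\le D\ \text{ for all }t.\tag{1}$$
The original problem is the case $\mathcal S_t=\mathcal S$, $b_t\equiv1$, $D=\min\{L,d\}$.

### 3.2. Algorithm

Rescale the discounts so that $\gamma_1=1$, and set
$$\kappa=\sqrt D,\quad z=\sqrt{2\kappa\ell},\quad\alpha=\frac1{50\ell},\quad N=\Big\lceil\frac{\sqrt{\kappa DT/d}}{\ell^2}\Big\rceil,\quad\eta=\frac{\alpha}{192N\ell}.$$
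The algorithm keeps a matrix $V_t$ and a finitely supported distribution $\nu_t$ on $\mathbb R^d$. In round $t$ write
$$V=V_{t-1},\qquad s_a=\|x_a\|_{V^{-1}},\qquad r_a=zs_a,\qquad v_a(\theta)=\theta^\top x_a.$$
We start from $V_0=z^2I$, so $r_a\le1$. The multiplier $z$ is of order $D^{1/4}$ up to logarithms, whereas the usual confidence radius is of order $\sqrt d$. Throughout, $0/0=0$.

**Repairs.** Let $\Pi$ be the projection, in the norm $\|\cdot\|_V$, onto the convex set
$$\{\theta:\|\theta\|_2\le1,\ 0\le v_a(\theta)\le b_a\text{ for all }a\},$$
which contains $\theta_*$. A *repair* is one of the $2L$ maps $\theta\mapsto\Pi(\theta\pm zV^{-1}x_a/s_a)$.

Draw a point from $\nu_{t-1}$, project it, and apply $\min\{Q,\lfloor4\|V\|/z^2\rfloor\}$ independent uniformly random repairs, where $\Pr(Q=j)=(1-\frac1{2T})(2T)^{-j}$ for $j\ge0$. Let $p_t$ be the law of the result. Define
$$U_\theta(a)=\min\{1,v_a(\theta)+r_a\},\qquad F_t(\theta)=\max_{A\in\mathcal S_t}f(A,U_\theta),\qquad\bar F_t=\mathbb E_{\theta\sim p_t}F_t(\theta).$$

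**Retained observations.** After playing $A_t=(a_1,a_2,\dots)$, retain the prefix
$$B_t=\Big\{a_k:\ k\le O_t,\ \sum_{i<k}r_{a_i}<1\Big\}.$$
Thus $r(B_t)\le2$.

Let $\epsilon_0=1/(KT)$, and fix an $\epsilon_0$-net of the unit ball with at most $(3KT)^d$ points. A net point $\phi$ forecasts the click probability $(\mathrm{clip}_{[0,1]}(\phi^\top x)+\epsilon_0)/(1+2\epsilon_0)$. For $a\in B_t$, let $\hat w_a$ be the Bayes mixture of these forecasts under the uniform prior, given all earlier retained observations, including those of the current round. Put
$$\sigma_a=\hat w_a+r_a,\qquad V_t=V_{t-1}+\sum_{a\in B_t}x_ax_a^\top/\sigma_a.\tag{2}$$

**Bets.** For $\theta,\theta'$ in the support of $p_t$, write $v=v(\theta)$, $v'=v(\theta')$ and $m_a=(v_a+v'_a)/2+r_a$. Let $\tilde B=\tilde B(\theta,\theta')$ consist of the items of $B_t$ whose predecessors have total $m$-weight at most $\ell+6$. Since $m_a\le2$, we have $m(\tilde B)\le2\ell$. Define
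$$c_a(\theta,\theta')=\alpha\,\frac{v_a-v_a'}{m_a}\mathbf 1\{a\in\tilde B\},\qquad Z(\theta,\theta')=\sum_{a\in B_t}c_a(\theta,\theta')\Big(y_a-\frac{v_a+v'_a}2\Big).$$
Let $\bar c_a(\theta)$ and $\bar Z(\theta)$ be their averages over $\theta'\sim p_t$. To form $\nu_t$, give each $\theta$ the mass
$$p_t(\theta)\big[1+\bar Z(\theta)+\eta(F_t(\theta)-\bar F_t)\big]\tag{3}$$
and move it to
$$\mathcal T_t(\theta)=V_t^{-1}\Big(V_{t-1}\theta+\sum_{a\in B_t}\frac{y_ax_a}{\sigma_a}-\kappa\sum_{a\in B_t}\bar c_a(\theta)x_a\Big).\tag{4}$$
The masses sum to one because $Z$ is antisymmetric. We have $|c_a|\le2\alpha$ and at most one click, so $|Z|\le2\alpha(1+2\ell)\le1/4$. Hence the bracket in (3) is at least $1/2$.

The last term of (4) pulls each candidate toward its opponents. If a nearly correct candidate loses bets because of its remaining error, this pull reduces that error. The two effects cancel to first order in Lemma 3.4.

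The analysis follows one candidate that is always nearly correct.

**Lemma 3.1.** *There are points $\theta_t^\circ$ in the support of $p_t$, determined by $\theta_*$ and the history before $A_t$ is drawn, such that $v^\circ=v(\theta_t^\circ)$ satisfies*
$$|v_a^\circ-w_a|\le r_a\quad\text{for all }a,\tag{5}$$
$$-\log p_t(\theta_t^\circ)+\frac{\|\theta_t^\circ-\theta_*\|^2_{V_{t-1}}}{2\kappa}\le\Xi_{t-1}+\frac1T.\tag{6}$$
*Here $\nu_0$ is the point mass at $\theta_0^+=0$, $\theta_t^+=\mathcal T_t(\theta_t^\circ)$, and $\Xi_t=-\log\nu_t(\theta_t^+)+\|\theta_t^+-\theta_*\|_{V_t}^2/(2\kappa)$.*

*Proof.* Start from $\Pi\theta_{t-1}^+$. Projection does not increase the $V$-distance to $\theta_*$. While some item violates (5), apply its repair with the sign that reduces its error. The squared distance falls by at least $2z|v_a-w_a|/s_a-z^2\ge z^2$.

The squared distance starts at no more than $4\|V\|$, so the process stops after $j\le4\|V\|/z^2$ repairs. Call the endpoint $\theta_t^\circ$. This sequence of repairs has probability at least $(1-\frac1{2T})(4LT)^{-j}\ge e^{-1/T-j\ell}$. Since $z^2/(2\kappa)=\ell$, inequality (6) follows. □

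The reward is monotone in the attractions, as one sees by coupling clicks through common uniform variables. So (5) gives $F_t(\theta_t^\circ)\ge f_t^*$. We measure disagreement with $\theta_t^\circ$ by
$$G_t(\theta')=\sum_{a\in\tilde B(\theta_t^\circ,\theta')}\frac{(v_a^\circ-v'_a)^2}{m_a}\in[0,8\ell],\qquad G_t=\mathbb E_{\theta'\sim p_t}G_t(\theta').$$

**Theorem 3.2.** *Under (1), with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm{Reg}(T)\le C\gamma_1\ell^2D^{1/4}\sqrt{dT}.$$
*In particular, for every feasible family and all discounts, the choice $\delta=1/T$ gives*
$$R(T)=O\big(\gamma_1\min\{L,d\}^{1/4}\sqrt{dT}\,\log^2(2dLT)\big).$$

**Algorithm 1: CascadeBet**

> Set $V_0=z^2I$ and let $\nu_0$ be the point mass at $0$. For $t=1,\dots,T$:
> 1. Observe the features and form $p_t$ from $\nu_{t-1}$ by random repairs.
> 2. Draw $\theta_t\sim p_t$ and play $A_t\in\arg\max_{A\in\mathcal S_t}f(A,U_{\theta_t})$.
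> 3. Observe the feedback, form $B_t$, and compute $V_t$ by (2).
> 4. Form $\nu_t$ by (3) and (4).

We use two standard martingale bounds, each valid with probability at least $1-e^{-\ell}$. First, enumerate the retained observations by round and position. If $g_i\in[-1,1]$ is determined before $y_i$ is revealed, then
$$\sum_ig_i(y_i-w_i)\le\sum_ig_i^2w_i+\ell.\tag{7}$$
For $g_i\in[0,1]$ this gives $\sum g_iy_i\le2\sum g_iw_i+\ell$. Second, for adapted $X_t\in[0,1]$,
$$\sum_t\mathbb E_tX_t\le2\sum_tX_t+2\ell.\tag{8}$$
They follow from Markov's inequality and the bounds $\mathbb Ee^{g(y-w)}\le e^{g^2w}$ and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$. Whether an item is retained, and its values $\sigma_a$ and $c_a$, are determined before its own outcome is revealed.

*Proof of Theorem 3.2.* If $T<\kappa d\ell^4$, then $\mathrm{Reg}(T)\le T\le\ell^2\sqrt{\kappa dT}$. So assume $T\ge\kappa d\ell^4$.

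This proof and the lemmas below use at most $T+8$ events, each failing with probability at most $e^{-\ell}$. We work on their intersection, the *good event*, which has probability at least $1-\delta$.

By Azuma's inequality,
$$\mathrm{Reg}(T)\le\sum_t(f_t^*-\bar F_t)+\sum_t\big(\bar F_t-\mathbb E_tf(A_t,w_t)\big)+\sqrt{2T\ell}.$$
Since $\alpha/(4\eta)=48N\ell$, Lemma 3.4 bounds the first sum by
$$-48N\ell\sum_tG_t+2\eta T+CNd\ell^4/\kappa.$$
For the second sum use Lemma 3.5, and apply (8) to $G_t/(8\ell)$ and $r(B_t)/2$. This gives the bound
$$48N\ell\sum_tG_t+12\sum_tr(B_t)+3DT/N+CN\ell^3.$$
The terms in $G_t$ cancel. Using Lemma 3.3, $\eta\le1/N$ and $\kappa\le d$, we get
$$\mathrm{Reg}(T)\le C\Big(\frac{Nd\ell^4}\kappa+\frac{DT}N+\ell^{3/2}\sqrt{\kappa dT}\Big).$$
The quantity rounded up in the definition of $N$ is at least one, and $D=\kappa^2$. So each term is $O(\ell^2\sqrt{\kappa dT})$. □

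**Lemma 3.3.** *Let $T\ge d$, $e_t=\theta_t^\circ-\theta_*$ and $\xi_t=\sum_{a\in B_t}(y_a-w_a)x_a/\sigma_a$. On the good event,*
$$\sum_tr(B_t)\le C\ell^{3/2}\sqrt{\kappa dT},\qquad\sum_t\Big(e_t^\top\xi_t+\|\xi_t\|_{V_{t-1}^{-1}}^2\Big)\le Cd\ell^2.$$

*Proof.* Unlabelled sums run over all retained observations. To have $w(B_t)>\ell+1$, the user must pass a prefix of total attraction above $\ell$ without clicking. Hence
$$\Pr\nolimits_t\big(w(B_t)>\ell+1\big)\le e^{-\ell},\tag{9}$$
and on the good event $w(B_t)\le\ell+1$ for all $t$.

*Forecast error.* Let $P_i$ and $\hat P_i$ be the probabilities that $w_i$ and $\hat w_i$ assign to $y_i$, and let $H_i=(\sqrt{w_i}-\sqrt{\hat w_i})^2$. The net point nearest to $\theta_*$ assigns probability at least $P_i/(1+2\epsilon_0)$. Therefore $\sum\log(P_i/\hat P_i)\le d\ell+2$.

The conditional mean of $(\hat P_i/P_i)^{1/2}$ is at most $1-H_i/2$. So $\prod(\hat P_i/P_i)^{1/2}e^{H_i/2}$ is a supermartingale, and Markov's inequality gives $\sum H\le4d\ell$. Note also that $w\le2\hat w+2H$ and $\hat w\le2w+2H$.

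*Widths.* In each round $\sum_{B_t}s_a^2/\sigma_a\le r(B_t)/z^2\le1$, so
$$\log\det V_t-\log\det V_{t-1}\ge\tfrac12\sum_{a\in B_t}s_a^2/\sigma_a.$$
Since $\sigma_a\ge1/(3KT)$, it follows that $\sum s^2/\sigma\le2d\log(1+3K^2T^2)\le4d\ell$. Moreover
$$\sum\sigma\le2\sum w+2\sum H+2T\le CT\ell.$$
The first claim follows from $\sum r\le z(\sum\sigma)^{1/2}(\sum s^2/\sigma)^{1/2}$.

*Noise.* Since $s\le\sigma$,
$$Y:=\sum ws^2/\sigma^2\le2\sum s^2/\sigma+2\sum H\le16d\ell.$$
By (7), $\sum ys^2/\sigma^2\le2Y+\ell$. A round has at most one click, so Cauchy–Schwarz gives
$$\|\xi_t\|_{V^{-1}}^2\le2\sum_{B_t}y_as_a^2/\sigma_a^2+2w(B_t)\sum_{B_t}w_as_a^2/\sigma_a^2.$$
These terms sum to $O(d\ell^2)$.

Finally apply (7) with $g=(v^\circ-w)/(z^2\sigma)$. By (5), $|g|\le s/(z\sigma)\le1$. Hence $\sum_te_t^\top\xi_t\le Y+z^2\ell\le Cd\ell^2$. □

**Lemma 3.4.** *If $T\ge d$, then on the good event*
$$\frac\alpha4\sum_tG_t+\eta\sum_t(f_t^*-\bar F_t)\le2\eta^2T+\frac{Cd\ell^2}\kappa.$$

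*Proof.* Evaluate $\bar c_a$ and $\bar Z$ at $\theta_t^\circ$. Put $q=\sum_{B_t}\bar c_ax_a$ and $\chi_a=\mathbb E_{\theta'}c_a(\theta_t^\circ,\theta')^2$.

By (4), $V_t(\theta_t^+-\theta_*)=Ve_t+\xi_t-\kappa q$. As $V_t\succeq V$,
$$\frac{\|\theta_t^+-\theta_*\|_{V_t}^2-\|e_t\|_V^2}{2\kappa}\le-\sum_{B_t}\bar c_a(v_a^\circ-w_a)+\kappa\|q\|_{V^{-1}}^2+\frac{e_t^\top\xi_t+\|\xi_t\|_{V^{-1}}^2}\kappa.$$
Next use (3), the inequality $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, and $F_t(\theta_t^\circ)\ge f_t^*$:
$$-\log\nu_t(\theta_t^+)+\log p_t(\theta_t^\circ)\le-\bar Z-\eta(f_t^*-\bar F_t)+2\bar Z^2+2\eta^2.$$
The first-order terms of these two inequalities combine through the identity
$$\bar Z+\sum_{B_t}\bar c_a(v_a^\circ-w_a)=\sum_{B_t}\bar c_a(y_a-w_a)+\frac\alpha2G_t.\tag{10}$$

For the second-order terms, note that $\sum_ac_a^2m_a=\alpha^2G_t(\theta')$. We also have $r_a\le m_a$, $w_a\le v_a^\circ+r_a\le2m_a$, $m(\tilde B)\le2\ell$ and $r(B_t)\le2$. Together with Cauchy–Schwarz and Jensen's inequality, these give
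$$\sum_{B_t}\chi_aw_a\le2\alpha^2G_t,\qquad\bar Z^2\le2\sum_{B_t}\chi_ay_a+4\ell\alpha^2G_t,$$
$$\kappa\|q\|_{V^{-1}}^2\le\frac\kappa{z^2}\Big(\sum_{B_t}|\bar c_a|r_a\Big)^2\le\alpha^2G_t.$$
Two applications of (7), over all retained observations, yield
$$-\sum\bar c\,(y-w)\le2\alpha^2\sum_tG_t+\ell,\qquad\sum\chi y\le4\alpha^2\sum_tG_t+\ell.$$

Now sum over $t$, using (6), (10) and Lemma 3.3:
$$\Xi_T-\Xi_0\le-\Big(\frac\alpha2-(19+8\ell)\alpha^2\Big)\sum_tG_t-\eta\sum_t(f_t^*-\bar F_t)+2\eta^2T+1+5\ell+\frac{Cd\ell^2}\kappa.$$
The lemma follows from $\Xi_T\ge0$, $\Xi_0\le\ell$ and $(19+8\ell)\alpha\le1/4$. □

**Lemma 3.5.** *In every round,*
$$\bar F_t-\mathbb E_tf(A_t,w_t)\le6\,\mathbb E_tr(B_t)+3e^{-\ell}+3D/N+24N\ell\,\mathbb E_tG_t.$$

*Proof.* Fix $\theta_t$ and its list $(a_1,a_2,\dots)$. Put $u=v(\theta_t)-v^\circ$ and $X=\min\{1,|u|(B_t)+r(B_t)\}$. Let $\tau$ be the first position at which the cumulative sum of $|u|+r$ reaches $1$, with $\tau=\infty$ if there is none. Every examined position up to $\tau$ is retained.

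Couple the cascades with attractions $U_{\theta_t}$ and $w$ through common uniform variables. The first can earn more only by clicking at a position that the second examines without clicking. By (5), $U_{\theta_t}-w\le|u|+2r$. Therefore
$$F_t(\theta_t)-f(A_t,w)\le\sum_{k<\tau}\Pr(O_t\ge k)(|u_{a_k}|+2r_{a_k})+\Pr(O_t\ge\tau)\le3\,\mathbb E_t[X\mid\theta_t].\tag{11}$$

Let $B^\flat=\{a\in B_t:r_a<b_a\}$ if $w(B_t)\le\ell+1$, and let $B^\flat=\emptyset$ otherwise. Since $|u_a|\le b_a$, inequality (9) gives
$$\mathbb E_tX\le2\,\mathbb E_tr(B_t)+e^{-\ell}+\mathbb E_t\min\{1,|u|(B^\flat)\}.\tag{12}$$

We claim that for every $\theta'$ in the support of $p_t$, with $u'=v(\theta')-v^\circ$,
$$\min\{1,|u'|(B^\flat)^2\}\le4\ell G_t(\theta'),\qquad\min\Big\{1,\sum_{B^\flat}u_a'^2/b_a\Big\}\le4\ell G_t(\theta').\tag{13}$$
We may assume $w(B_t)\le\ell+1$. Cauchy–Schwarz gives $|u'|(\tilde B)^2\le2\ell G_t(\theta')$. If $\tilde B=B_t$, this proves the first inequality, and the second holds because $m_a\le2b_a$ on $B^\flat$. If $\tilde B\ne B_t$, then
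$$\ell+6<m(\tilde B)\le w(B_t)+2r(B_t)+\tfrac12|u'|(\tilde B)\le\ell+5+\tfrac12|u'|(\tilde B).$$
In that case $2\ell G_t(\theta')\ge4$, and (13) again holds.

Apply Lemma 3.6 to $(u,B^\flat)$, using part (i) if $D=d$ and part (ii) otherwise. By (13), the last term of (12) is at most $D/N+8N\ell\,\mathbb E_tG_t$. Substituting into (11) completes the proof. □

**Lemma 3.6.** *Let $(u,B)$ be a random pair with $u\in\mathbb R^E$ and $B\subseteq E$. Let $B'$ be a copy of $B$ independent of the pair, and let $N\ge1$ be an integer.*

*(i) If $u$ lies in a fixed subspace of dimension at most $d$, then*
$$\mathbb E\min\{1,|u|(B)\}\le d/N+2N\,\mathbb E\min\{1,|u|(B')^2\}.$$

*(ii) If $|u|\le b$ for a fixed vector $b$, then*
$$\mathbb E\min\{1,|u|(B)\}\le b(E)/N+2N\,\mathbb E\min\Big\{1,\sum_{a\in B'}u_a^2/b_a\Big\}.$$

*Proof.* Take $N$ independent copies $(u_i,B_i)$, and put $X_i=\min\{1,|u_i|(B_i)\}$. For $i\ne j$, let $Y_{ij}$ be the truncated quantity on the right, evaluated at $(u_i,B_j)$. Put $S=\sum_{i\ne j}Y_{ij}$.

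Call $i$ *regular* if $Y_{ij}<1$ for all $j\ne i$. At most $S$ indices are not regular. It suffices to bound the sum of $X_i$ over regular $i$ by $d+S$ in (i), and by $b(E)+S$ in (ii), and then take expectations.

(i) Define
$$M_{ij}=\tau_i\sum_{a\in B_j}\mathrm{sign}(u_j(a))\,u_i(a).$$
For regular $i$ choose $\tau_i\in[0,1]$ so that $M_{ii}=X_i$, and otherwise put $\tau_i=0$. Then $M$ has rank at most $d$, and $\|M\|_F^2\le\operatorname{tr}M+S$. Thus
$$\operatorname{tr}M\le\sqrt d\,\|M\|_F\le\tfrac12(d+\operatorname{tr}M+S),$$
which gives $\operatorname{tr}M\le d+S$.

(ii) Let $I_a$ be the set of regular $i$ with $a\in B_i$, and let $S_a=(|I_a|-1)\sum_{i\in I_a}u_i(a)^2/b_a$. By regularity, $\sum_aS_a\le S$. If $|I_a|\le1$, then $\sum_{I_a}|u_i(a)|\le b_a$. Otherwise Cauchy–Schwarz gives $\sum_{I_a}|u_i(a)|\le\sqrt{2b_aS_a}\le b_a+S_a$. Sum over $a$. □

### 3.3. Dependence on the Feasible Family

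Delete the items that occur in no feasible list. Let $A^{(n)}$ be the set of the first $\min\{n,|A|\}$ items of $A$. Define the fractional covering numbers
$$\rho_n=\min\Big\{\sum_{A\in\mathcal S}\pi_A:\ \pi\ge0,\ \sum_{A:\,a\in A^{(n)}}\pi_A\ge1\text{ for all }a\Big\},$$
with $\rho_n=\infty$ if no cover exists. Put
$$\Psi=\max_{1\le n\le K}(\gamma_1-\gamma_{n+1})\min\{\rho_n,d\}^{1/4}.$$
We consider two cases.

- **(a)** $\mathcal S$ is arbitrary and $\gamma_1=\dots=\gamma_K$. Then $\Psi=\gamma_1\min\{\rho_K,d\}^{1/4}$.
- **(b)** $\mathcal S$ consists of all orderings of the nonempty independent sets of a matroid of rank $K$, and the discounts are arbitrary.

Let $q_j(A)=1-\prod_{a\in A^{(j)}}(1-w_a)$, $q_j^*=\max_Aq_j(A)$ and $\zeta_j=\gamma_j-\gamma_{j+1}$. Then $f(A,w)=\sum_j\zeta_jq_j(A)$.

In a matroid, the $i$th item of the greedy basis is at least as attractive as the $i$th most attractive item of any independent set (Gale, 1968). The greedy list therefore maximizes every $q_j(A)$ and every $w(A^{(j)})$. So in both cases
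$$f_t^*-f(A,w_t)=\sum_j\zeta_j\big(q_j^*-q_j(A)\big).\tag{14}$$

**Theorem 3.7.** *In cases (a) and (b), there is an algorithm which, with probability at least $1-\delta$, satisfies*
$$\mathrm{Reg}(T)\le C\ell^4\Psi\sqrt{dT}+C\gamma_1d^2K^2\ell^2.$$

**Theorem 3.8.** *There are absolute constants $c,d_0>0$ with the following property. In cases (a) and (b), if $\rho_K\ge2$, $d\ge d_0$ and $T\ge d^2$, then every algorithm has an instance with adaptive features on which*
$$R(T)\ge\frac{c\,\Psi\sqrt{dT}}{\log^{3/2}(dLT)}.$$

Since $\Psi\ge\gamma_1$, the two bounds match up to logarithms when also $T\ge d^3K^4$. The following table gives some values of $\Psi$.

| Feasible lists | Discounts | Order of $\Psi$ |
|---|---|---|
| Matchings of a bipartite graph of maximum degree $m$ | $\gamma_k=1$ | $\min\{m,d\}^{1/4}$ |
| At most one item per category, largest category of size $m$ | $\gamma_k=1$ | $\min\{m,d\}^{1/4}$ |
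| Forests of a simple planar graph | $\gamma_k=1$ | $1$ |
| All lists | $\gamma_k=g^{k-1}$ | $\min\{L\max\{1-g,1/K\},d\}^{1/4}$ |

Now take one category of size $L-K+1$ and $K-1$ categories of size one. Then $\Psi\ge\gamma_1\min\{L-K+1,d\}^{1/4}$ for all discounts. Hence Theorem 3.2 is worst-case optimal up to logarithms whenever $L\ge2K$, $d\ge d_0$ and $T\ge d^2$.

*Proof of Theorem 3.7.* Some rounds will be *probes*. Let $\hat\theta$ and $\Gamma=I+\sum xx^\top$ be the ridge estimate and Gram matrix of all observations from earlier probes. Note that $\log\det\Gamma\le d\ell$.

Theorem 2 of Abbasi-Yadkori et al. (2011), applied to $\frac12$-sub-Gaussian noise and $\|\theta_*\|_2\le1$, states that with probability at least $1-e^{-\ell}$, at all times,
$$\|\hat\theta-\theta_*\|_\Gamma\le1+\tfrac12\sqrt{\log\det\Gamma+2\ell}.$$
The right side is at most $\beta:=2\sqrt{d\ell}$. On this event,
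$$b_a=\mathrm{clip}_{[0,1]}\big(\hat\theta^\top x_a+\beta\|x_a\|_{\Gamma^{-1}}\big)$$
satisfies $w_a\le b_a\le w_a+2\beta\|x_a\|_{\Gamma^{-1}}$. Call $a$ *wide* if $2\beta\|x_a\|_{\Gamma^{-1}}>1/K$.

Let $W_n=\max_Ab(A^{(n)})$, so that $b(E)\le\rho_nW_n$ whenever $\rho_n$ is finite. Run a separate copy of Algorithm 1 for $n=K$ and, in case (b), for each power of two $n<K$. Copy $n$ uses $D=\min\{d,3\ell\rho_n\}$, discounts $(\gamma_k-\gamma_{n+1})_{k\le n}$ and confidence parameter $\delta/(2L)$. A copy whose discounts all vanish plays any list it is offered. Each round is handled by the first rule that applies.

1. If $W_K\le3\ell$, give the round to copy $K$.
2. In case (a), probe with a list maximizing $b(A)$.
3. In case (b), if some item is wide, probe with that item alone.
4. Otherwise let $n$ be the smallest power of two with $W_n\ge\ell+2$. Give the round to copy $n$, with $\mathcal S_t=\{A\in\mathcal S:|A|\le n,\ b(A)\ge\ell+1\}$.

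*Probes.* Call a probe *informative* if a wide item is observed. Each informative probe multiplies $\det\Gamma$ by at least $1+1/(4\beta^2K^2)$, so there are $O(d^2K^2\ell^2)$ of them. All probes under rule 3 are informative.

Under rule 2, the regret is at most $\gamma_1$ times the probability of no click. If the list has no wide item, then $w(A)\ge\ell$ and this probability is at most $e^{-\ell}$. Otherwise it is at most the probability that the probe is informative. By (8), all probes together cost $O(\gamma_1d^2K^2\ell^2)$.

*Other rounds.* Condition (1) clearly holds under rule 1. Under rule 4 we have $n\ge2$ and $W_n\le2W_{n/2}\le3\ell$. Hence $n<K$, and (1) holds for copy $n$.

No item is wide under rule 4, so the length-$n$ greedy prefix has total attraction at least $W_n-1\ge\ell+1$. It therefore lies in $\mathcal S_t$. Every $A\in\mathcal S_t$ has $w(A)\ge\ell$, so $q_j(A)\ge1-e^{-\ell}$ for $j>n$. By (14), the regret of the round exceeds that of the copy by at most $\gamma_1e^{-\ell}$.

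Apply Theorem 3.2 to each copy. For this purpose, stop its input at the first failure of the confidence bound and pad it to length $T$ with rounds having zero features and $b=0$. Each of the $O(\ell)$ copies has regret $O(\ell^{9/4}\Psi\sqrt{dT})$. A union bound completes the proof. □

*Proof of Theorem 3.8.* Take $\delta=1$ in the definition of $\ell$, and let $n_*$ attain $\Psi$. Split $\{1,\dots,n_*\}$ into at most $2\ell$ blocks of the form $(n/2,n]$. One of them satisfies
$$\sum_{n/2<j\le n}\zeta_j\ge\frac{\gamma_1-\gamma_{n_*+1}}{2\ell},\tag{15}$$
and $\rho_n\ge\rho_{n_*}\ge2$. In case (a) we take $n=K$. Put $k=\lfloor\min\{\rho_n,d/3\}\rfloor\ge2$.

*Step 1: competing lists.* We construct $\lambda\in[0,1]^E$ and disjoint sets $P_1,\dots,P_k$ with the following property. For every $j$ in the block with $\zeta_j>0$, we have $m_j:=\max_A\lambda(A^{(j)})\le1$, and there are feasible lists $I_1,\dots,I_k$ with
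$$\lambda(I_i^{(j)})=m_j,\qquad\frac1k\sum_i\lambda(I_i^{(j)}\cap P_i)-\frac{m_j}k\ge\frac14.\tag{16}$$

In case (a), only $j=K$ matters. Write $\rho=\rho_K$, let $\pi$ be an optimal cover, and let $\lambda$ be an optimal dual solution. Then $\lambda(E)=\rho$, and $\lambda(A)\le1$ for all feasible $A$, with equality on the support of $\pi$. Draw $I_1,\dots,I_k$ independently from $\pi/\rho$. The expected $\lambda$-weight of their union is at least
$$\rho\big(1-(1-1/\rho)^k\big)\ge k-\frac{k(k-1)}{2\rho}\ge\frac{k+1}2.$$
Fix an outcome with at least this weight, and let $P_i=I_i\setminus\bigcup_{i'<i}I_{i'}$. The difference in (16) is then at least $(k-1)/(2k)\ge1/4$.

In case (b), let $\mathrm{rk}$ be the rank function of the matroid truncated at $n$. We use two theorems of Edmonds (1965, 1970):

- The convex hull of the independent sets is $\{x\ge0:x(X)\le\mathrm{rk}X\text{ for all }X\}$.
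- A set $X$ contains $k$ disjoint bases of $X$ if and only if $|X\setminus Y|\ge k(\mathrm{rk}X-\mathrm{rk}Y)$ for all $Y\subseteq X$.

The first gives $\rho_n=\max_{X\ne\emptyset}|X|/\mathrm{rk}X$. A maximizer $X$ satisfies the condition of the second, because $|Y|\le\rho_n\mathrm{rk}Y$ and $k\le\rho_n$. Let $P_1,\dots,P_k$ be disjoint bases of $X$, let $I_i$ be any ordering of $P_i$, and put $\lambda=\mathbf 1_X/\mathrm{rk}X$. Then $m_j=\min\{j,\mathrm{rk}X\}/\mathrm{rk}X\ge1/2$, and the difference in (16) is $m_j(1-1/k)\ge1/4$.

*Step 2: hiding the best list.* Let $\epsilon$ be a small absolute constant, and take $\Delta$ from Lemma 3.9. Apply that lemma with
$$\bar w_a=1-e^{-\lambda'_a},\qquad\lambda'_a=\epsilon\lambda_a+\epsilon^2\Delta/K.$$
Put $\Lambda_a=-\log(1-w_t(a))$. If $w_t(a)=\bar w_a(1+x)$ with $|x|\le2\Delta$, then
$$\Lambda_a=\lambda'_a-\log\big(1-x(e^{\lambda'_a}-1)\big)=\lambda'_a+x\lambda'_a(1+O(\epsilon)).$$
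So on the event in part (i) of the lemma, every feasible $A$ satisfies, with $J=J_t$,
$$\Lambda(A^{(j)})=\epsilon\lambda(A^{(j)})+\epsilon\Delta\,\lambda(A^{(j)}\cap P_J)+O(\epsilon^2\Delta)\le\log2.$$
Since $q_j(A)=1-e^{-\Lambda(A^{(j)})}$ and $\lambda(I_J^{(j)})\ge\lambda(A_t^{(j)})$,
$$q_j^*-q_j(A_t)\ge\frac{\epsilon\Delta}2\Big(\lambda(I_J^{(j)}\cap P_J)-\lambda(A_t^{(j)}\cap P_J)-O(\epsilon)\Big).$$
Off that event the left side is still nonnegative.

By part (ii) of the lemma, the disjointness of the $P_i$, and (16), the left side has expectation at least $\frac{\epsilon\Delta}2(\frac14-O(\epsilon))$. This is at least $\epsilon\Delta/16$ for small $\epsilon$. Sum over $t\le T/2$ using (14) and (15), and insert the lower bound on $\Delta$. This proves the bound on average over a random instance, and hence for some fixed $\theta_*$ and adaptive feature rule. □

The remaining lemma adapts Jin's (2026) planted Gaussian menu to cascade feedback. Notation introduced in its proof is local.

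**Lemma 3.9.** *For each $\epsilon\in(0,1/4)$ there are $c,d_0>0$ as follows. If $d\ge d_0$, $T\ge d^2$ and $2\le k\le d/3$, there is a number $\Delta$ with*
$$c\,k^{1/4}\sqrt{d/(T\ell)}\le\Delta\le\epsilon$$
*that has this property. For every $\bar w\in(0,1/2]^E$, all disjoint $P_1,\dots,P_k\subseteq E$ and every algorithm, there are a random instance and random indices $J_t\in[k]$ such that, for each $t\le T/2$:*

*(i) with probability at least $1-\epsilon$, all items satisfy $\big|w_t(a)/\bar w_a-1-\Delta\mathbf 1\{a\in P_{J_t}\}\big|\le\epsilon\Delta$;*

*(ii) the law of $(A_t,J_t)$ is within total variation $\epsilon$ of a law under which $J_t$ is uniform and independent of $A_t$.*

*Proof.* Depending only on $\epsilon$, choose $C_0$ large, then $c_0$ small, then $d_0$ large. Call a quantity *negligible* if these choices make it at most $\epsilon/10$. Put
$$p=d-1,\quad h=\lfloor p/2\rfloor,\quad M=\Big\lfloor\frac h{C_0\sqrt k}\Big\rfloor\ge2,\quad\omega=\frac{c_0}{\sqrt T},\quad\beta=\frac1{8\sqrt\ell},\quad\Delta=\frac{\beta\omega h}{\sqrt M}.$$
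The bounds on $\Delta$ follow from $C_0\sqrt k\le h/M\le2C_0\sqrt k$ and $T\ge d^2$. We use $M$ epochs of length $\lfloor T/M\rfloor$, which cover all $t\le T/2$.

*An ideal game.* Draw $\vartheta\sim N(0,I_p)$. Suppose that, given the record of earlier epochs, $\vartheta$ is Gaussian with mean $\bar\vartheta$ and precision matrix $\Omega$. Let $H$ be the $h\times p$ matrix whose rows are orthonormal eigenvectors for the $h$ smallest eigenvalues of $\Omega$, each multiplied by the square root of its eigenvalue. Then
$$\xi=H(\vartheta-\bar\vartheta)\sim N(0,I_h),\qquad\|H\|^2\le\operatorname{tr}\Omega/h.$$
Draw $J$ uniformly from $[k]$ and independent standard Gaussian vectors $g'_1,\dots,g'_k\in\mathbb R^h$. The *menu* of the epoch and its scores are
$$g_i=g_i'\ \ (i\ne J),\qquad g_J=M^{-1/2}\xi+(1-1/M)^{1/2}g'_J,\qquad\mu_i=\omega g_i^\top\xi.$$
Set $\theta_*=(1/\sqrt2,\ \vartheta/(2\sqrt p))$. Throughout the epoch, put $J_t=J$ and give each $a\in P_i$ the feature
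$$x_a=\bar w_a\Big(\sqrt2\,(1-\beta\omega g_i^\top H\bar\vartheta),\ \ 2\sqrt p\,\beta\omega H^\top g_i\Big).$$
Then $\theta_*^\top x_a=\bar w_a(1+\beta\mu_i)$. Items outside the sets $P_i$ use the same formula with $g_i=0$, and click with probability $\bar w_a$. Extend the algorithm arbitrarily to inadmissible features.

In the ideal game, an examined item $a\in P_i$ makes a *query* with probability $2\bar w_a$, and otherwise is not clicked. A query draws $Y\sim N(\mu_i,1)$ and produces a click with probability $\frac12(1+\mathrm{clip}_{[-1/2,1/2]}(\beta Y))\ge\frac14$. So each round makes at most four queries in expectation.

The record of an epoch contains the menu, $J$, the lists, the queries and the clicks. Given $J$, the vector $g_J$ and the query values are linear Gaussian observations of $\vartheta$. The posterior thus stays Gaussian, and its precision increases by
$$\frac{H^\top H}{M-1}+\omega^2\sum_{\text{queries}}H^\top g_ig_i^\top H.\tag{17}$$

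*Admissibility.* Given $J$ and the earlier record, the menu is a standard Gaussian $k\times h$ matrix with $k\le h$. Its operator norm exceeds $3\sqrt h$ with probability at most $e^{-h/2}$. Together with chi-square tail bounds and Markov's inequality, this shows that the following hold outside an event of negligible probability:

- every menu has norm at most $3\sqrt h$;
- every epoch has $\big|\|\xi\|^2-h\big|\le\epsilon h/2$;
- $\|\vartheta\|^2\le2p$;
- there are at most $T/c_0$ queries in total.

By (17), an epoch with $Q$ queries then multiplies $\operatorname{tr}\Omega$ by at most $\exp(2/M+9\omega^2Q)$. Hence $\operatorname{tr}\Omega\le e^3p$ and $\|H\|\le8$ throughout.

As $\omega d\le c_0$, the quantities $|\mu_i|$, $\omega|g_i^\top H\vartheta|$ and $\sqrt p\,\omega\|H^\top g_i\|$ are all $O(c_0)$. So is $\omega g_i^\top H\bar\vartheta=\omega g_i^\top H\vartheta-\mu_i$. It follows that $\|\theta_*\|\le1$, $\|x_a\|\le1$, $|\mu_i|\le1$, and all attractions lie in $(0,1)$.

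*Property (i) in the ideal game.* Given $\xi$ with $\|\xi\|^2\le2h$, the probability that some $|g_i'^\top\xi|$ exceeds $\epsilon h/(2\sqrt M)$ is at most $2k\exp(-\epsilon^2C_0\sqrt k/16)$, which is negligible. Outside this event and the previous one, $|\beta\mu_i-\Delta\mathbf 1\{i=J\}|\le\epsilon\Delta$ for every $i$.

*Property (ii) in the ideal game.* Condition on the earlier record and on a menu of norm at most $3\sqrt h$. The menu has the same law for every value of $J$, so $J$ is still uniform. Given $J=j$, we have $\xi=M^{-1/2}g_j+\xi_0$ with $\xi_0\sim N(0,(1-1/M)I_h)$.

Let $\mathbb P_j$ be the resulting law of $\xi_0$ and the play during the epoch. Let $\mathbb P_0$ be the corresponding law when the queries use $\xi=\xi_0$ and the displayed features are unchanged. A query of class $i$ contributes $\omega^2(g_i^\top g_j)^2/(2M)$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)$. Since $\sum_j(g_i^\top g_j)^2\le81h^2$, the chain rule gives
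$$\frac1k\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{4T}M\cdot\frac{81\,\omega^2h^2}{2Mk}\le648\,c_0^2C_0^2.$$
By Pinsker's inequality, $(A_t,J)$ is within negligible total variation of a pair in which $J$ is uniform and independent of $A_t$.

*The real instance.* The environment runs the same construction, but clicks have their true probabilities $\theta_*^\top x_a$. After each round it samples the hidden queries from their conditional law in the ideal game, given $\vartheta$, its record, the list and the observed feedback.

At the first epoch with inadmissible features or some $|\mu_i|>1$, and after the last epoch, it switches permanently to the features $(1/2,0,\dots,0)$. If $\|\vartheta\|^2>2p$, it uses these from the start, with $\theta_*=(1/\sqrt2,0,\dots,0)$. This instance is always admissible.

When $|\mu_i|\le1$, the real and ideal click probabilities differ by at most $\beta\,\mathbb E(|Y|-4\sqrt\ell)_+\le e^{-\ell}$. Until a switch, the two games can therefore be coupled to agree except with probability $KTe^{-\ell}\le1/d$. Adding the negligible errors proves (i) and (ii). □

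## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66, 2007.

Edmonds, J. Lehman's switching game and a theorem of Tutte and Nash-Williams. *Journal of Research of the National Bureau of Standards*, 69B, 1965.

Edmonds, J. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, 1970.

Foster, D. J. and Krishnamurthy, A. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. In *NeurIPS*, 2021.

Gale, D. Optimal assignments in an ordered set: An application of matroid theory. *Journal of Combinatorial Theory*, 4, 1968.

Jin, T. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

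Kveton, B., Szepesvári, C., Wen, Z., and Ashkan, A. Cascading bandits: Learning to rank in the cascade model. In *ICML*, 2015a.

Kveton, B., Wen, Z., Ashkan, A., and Szepesvári, C. Combinatorial cascading bandits. In *NeurIPS*, 2015b.

Li, S., Wang, B., Zhang, S., and Chen, W. Contextual combinatorial cascading bandits. In *ICML*, 2016.

Liu, X., Zuo, J., Wang, S., Lui, J. C. S., Hajiesmaili, M., Wierman, A., and Chen, W. Contextual combinatorial bandits with probabilistically triggered arms. In *ICML*, 2023.

Russo, D. and Van Roy, B. An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17, 2016.

Vial, D., Sanghavi, S., Shakkottai, S., and Srikant, R. Minimax regret for cascading bandits. In *NeurIPS*, 2022.

Zhang, T. Feel-good Thompson sampling for contextual bandits and reinforcement learning. *SIAM Journal on Mathematics of Data Science*, 4, 2022.
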